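# Gaussian oscillation, Euclidean balls and the price of a non-exact oracle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a convex, symmetric class, and let $H(\rho)$ be the expected supremum of its canonical gaussian process over the functions of norm at most $\rho$. We show that if $H$ drops by a constant factor between $\rho$ and a constant fraction of $\rho$, then $F$ almost contains a Euclidean ball of radius $\sim\rho$ and dimension $\sim(H(\rho)/\rho)^2$.

If $F$ is also subgaussian, the extremal cubes that Mendelson found in typical coordinate projections can then be enlarged to extremal Euclidean balls. Moreover, with constant probability a single sample point attains $H(\rho)$ up to a constant. Both statements fail if one only assumes that $F$ has a skeleton.

When the drop occurs at every scale, we deduce a lower bound on empirical risk minimization. In a specified range of parameters, the price of a non-exact oracle inequality with $N$ observations and confidence $1-\delta\ge 1-N^{-3}$ is at least of the order of the isomorphic price of an *exact* inequality with $N^2/\log(1/\delta)$ observations. In a narrower range we prove a matching upper bound for independent, symmetric, subgaussian noise.

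## 1 Introduction

Let $F$ be a convex, symmetric class of functions on a probability space $(\Omega,\mu)$. Denote by $D$ the unit ball of $L_2(\mu)$ and by $\{G_f:f\in F\}$ the canonical gaussian process. Set
$$F_\rho=F\cap\rho D,\qquad H(\rho)=\mathbb E\sup_{f\in F_\rho}G_f,\qquad k(\rho)=\Big(\frac{H(\rho)}{\rho}\Big)^2,\qquad d_F=\sup_{f\in F}\|f\|_{L_2}.$$

Given independent copies $(X_i,Y_i)_{i\le N}$ of $(X,Y)$, where $X$ has law $\mu$, empirical risk minimization (ERM) selects a minimizer $\hat f\in F$ of $\sum_i(f(X_i)-Y_i)^2$. Writing $R(f)=\mathbb E(f(X)-Y)^2$, an oracle inequality asserts that with probability at least $1-\delta$,
$$R(\hat f)\le A\min_{f\in F}R(f)+\phi. \tag{1.1}$$
It is exact if $A=1$, and $\phi$ is called its price.

Mendelson [10] studied (1.1) for subgaussian classes by the isomorphic method. His estimates are governed by the levels $\rho_k$ at which $k(\rho_k)\sim k$. The non-exact price is $\rho_{cN}^2+1/N$. Under mild regularity, the exact price is $s^2$, where $\sqrt N s^2=H(s)$.

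He also gave a geometric reason why the method cannot do better. Suppose that $F_{\rho_k}$ has a *skeleton*, that is, a subset of $\exp(Ck)$ points carrying a fixed proportion of $H(\rho_k)$. Then a typical sample has a subset $I$ of cardinality $\sim k$ on which
$$c\rho_kB_\infty^I\subset P_IF_{\rho_k}\subset C\rho_k\sqrt k\,B_2^I,\qquad\text{where } P_IF=\{(f(X_i))_{i\in I}:f\in F\}. \tag{1.2}$$

We address two questions on the extent to which these results can be improved.

1. The inradii of the two sides of (1.2) differ by a factor of $\sqrt k$. Can the cube be enlarged to a Euclidean ball?
2. The term $1/N$ often dominates the non-exact price. How much of it can be removed?

The general criterion for the existence of a skeleton in [10] is a condition on the oscillation of the gaussian process. We use a weaker form of it.

**Definition 1.1** Let $0<\alpha,\beta<1$. The class $F$ is *$(\alpha,\beta)$-regular at $\rho$* if $H(\alpha\rho)\le\beta H(\rho)$.

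Condition (4.2) of [10] requires this at every $\rho\le d_F$, with $\beta<1/2$. Our first result is that regularity at one scale, with any $\beta<1$, forces a linear structure in the class itself.

**Theorem A.** *For every $0<\alpha,\beta<1$ there is a constant $c>0$ with the following property. Let $F$ be convex, symmetric and $(\alpha,\beta)$-regular at $\rho$. Let $0<\varepsilon<1$ and set $r=c\varepsilon\rho$. Then there is a finite dimensional subspace $E\subset{\rm span}(F)$ for which*
$$\dim E\ge c\varepsilon^2k(\rho)\qquad\text{and}\qquad r(D\cap E)\subset F_\rho+\varepsilon rD.$$

For $\varepsilon=1/2$ the ball is extremal, since any such inclusion implies that $r\le2\rho$ and $r\sqrt{\dim E}\lesssim H(\rho)$. Theorem A leads to the answer to Question 1.

**Theorem B.** *For every $L\ge1$ and $0<\alpha,\beta<1$ there are positive constants $c_1,\dots,c_4$ with the following property. Let $F$ be convex, symmetric, $L$-subgaussian and $(\alpha,\beta)$-regular at $\rho$, and put $k=k(\rho)$. There is a set $\Omega_0\subset\Omega$ with $\mu(\Omega_0)\ge1/(16L^4)$ such that:*

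1. *For every $\omega\in\Omega_0$ there is $f\in F_\rho$ with $f(\omega)\ge c_1H(\rho)$.*
2. *If $N\le c_2k$, then with probability at least $1-2\exp(-c_2k)$, the set $I=\{i\le N:X_i\in\Omega_0\}$ satisfies*
$$c_1H(\rho)B_2^I\subset P_IF_\rho\subset c_3H(\rho)B_2^I. \tag{1.3}$$

*In particular, if $N\ge k$, then with probability at least $1-2\exp(-c_4k)$ there is $I\subset\{1,\dots,N\}$ with $|I|\ge c_4k$ that satisfies (1.3).*

Thus, for regular classes, the cube can be enlarged all the way to a constant multiple of the outer bound in (1.2). The examples of Section 4.2 show that a skeleton does not suffice for this, that $c_1$ must tend to $0$ as $\beta\to1$, and that passing to a subset $I$ cannot be avoided.

Part 1 of Theorem B implies that one outlier can move the empirical minimizer a long way, and this is the key to Question 2. Call a target *admissible* if $Y=f_0(X)+\xi$, where $f_0\in F$, and $\xi$ is symmetric, independent of $X$, and satisfies $\|\xi\|_{\psi_2}\le1$. Let $\phi_A(N,\delta)$ be the smallest price for which ERM satisfies (1.1) for every admissible target. Let $s=s(N,\delta)$ be the positive solution of
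$$Ns^2=\sqrt{\log(1/\delta)}\,H(s). \tag{1.4}$$
This is the equation for the exact price, with $N^2/\log(1/\delta)$ in place of $N$.

**Theorem C.** *For every $L\ge1$ and $0<\alpha,\beta,\theta<1$ there are positive constants $c,C,N_0$ with the following property. Let $F$ be convex, symmetric, $L$-subgaussian and $(\alpha,\beta)$-regular at every $\rho\le d_F$. Let $N\ge N_0$ and $0<\delta\le N^{-3}$, and assume that $s=s(N,\delta)\le d_F$.*

1. *If $k(s)\le N$, then $\phi_A(N,\delta)\ge cs^2$ for every $1\le A\le cN$. This is exhibited by a target with $f_0=0$, so that $\|Y\|_{\psi_2}\le1$.*
2. *If $\log(1/\delta)\le k(s)\le N^{1-\theta}$, then $\phi_2(N,\delta)\le Cs^2$.*

For example, suppose that $d_F=1$ and $\rho_k\sim k^{-a}$ for some $a>1/2$. Then for large $N$,
$$\phi_2(N,N^{-3})\sim\Big(\frac{\log N}{N^2}\Big)^{2a/(2a+1)}.$$
This is polynomially smaller than $1/N$ and polynomially larger than $\rho_N^2$. At this confidence and for admissible targets, the term $1/N$ can therefore be reduced but cannot be deleted.

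At the other extreme, when $\delta=\exp(-cN)$, the lower bound is of the order of the exact price, and the gap between the two types of inequality disappears. The constants in Theorem 5.4 of [10] depend on $\|\xi\|_{\psi_2}/\|\xi\|_{L_2}$, although this is not recorded in the formulation given in the introduction of [10]. Theorem C shows that this dependence is necessary.

The result closest to Theorem B is Theorem A of [11]. It assumes regularity at $\rho=d_F$ with $\beta=1/4$ and yields a cube. A Euclidean ball is obtained there only after applying a second, independent random matrix. The non-gaussian Dvoretzky–Milman theorems of [12, 1] also use a product of two matrices, while [14] assumes independent entries and a cotype condition. Theorem B needs none of these.

Theorem A is related to the comparison of entropy numbers and volume numbers by Milman and Pisier [15, 16], which uses information at all small scales. We do not know of an earlier statement that uses a single scale. As for Theorem C, the lower bounds in [9] for noisy targets concern gaussian noise. Rare outliers were used to obtain lower bounds for the empirical mean in [2] and for finite dimensional least squares in [8], and our target is of the same kind.

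The main step is Theorem 3.1, an inequality for gradients of convex functions on gaussian space. In Section 4 we apply it to the nearest point map onto the class and deduce Theorems A and B. The two parts of Theorem C are proved in Sections 5 and 6.

## 2 Notation

The letters $c,C,c_1,\dots$ denote positive constants whose values may vary. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $G$ for a standard gaussian vector. For a matrix $M$, $\|M\|_{op}$ is its operator norm and $\|M\|_4=|M^*M|^{1/2}$ is its Schatten 4-norm.

Recall that $\|f\|_{\psi_2}=\inf\{c>0:\mathbb E\exp(f^2/c^2)\le2\}$. A convex, symmetric class is *$L$-subgaussian* if $\|f\|_{\psi_2}\le L\|f\|_{L_2}$ on $F$, and hence on ${\rm span}(F)$.

Throughout, $F\ne\{0\}$ is closed in $L_2$ and its gaussian process is bounded. Expected gaussian suprema are understood as suprema over finite subsets. We make the usual separability assumption, so that empirical suprema are measurable, and we assume that an empirical minimizer exists.

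The function $H$ is concave and nondecreasing, so (1.4) has a unique positive solution. Considering a single segment in $F$ shows that
$$k(\rho)\ge2/\pi\qquad\text{for every }0<\rho\le d_F. \tag{2.1}$$

We use the following known facts. Here $(\epsilon_i)$ are independent random signs that are independent of the sample.

**Theorem 2.1** *Let $F$ be convex, symmetric and $L$-subgaussian, and let $\rho,u>0$.*

1. *For every $z\in\mathbb R^N$, with probability at least $1-2e^{-u^2}$,*
$$\sup_{f\in F_\rho}\Big|\sum_i\epsilon_iz_if(X_i)\Big|\le CL|z|\,(H(\rho)+u\rho).$$
2. *With probability at least $1-2e^{-u^2}$,*
$$\sup_{f\in F_\rho}\Big(\sum_if^2(X_i)\Big)^{1/2}\le CL\big(H(\rho)+\rho\sqrt N+u\rho\big).$$
3. *If $k(\rho)\le c(L)N$, then with probability at least $1-2e^{-c(L)N}$, every $f\in F$ with $\|f\|_{L_2}\ge\rho$ satisfies $\sum_if^2(X_i)\ge N\|f\|_{L_2}^2/2$.*

Part 1 is generic chaining combined with the majorizing measures theorem [18]. Part 2 follows by applying part 1 to a $1/2$-net of $S^{N-1}$. For part 3 see [13], or the proof of Lemma 4.2 in [10].

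## 3 Bounds on gradients of convex functions

Let $\varphi:\mathbb R^n\to\mathbb R$ be a convex function whose gradient $\psi$ is 1-Lipschitz. Its Hessian $B$ exists almost everywhere and satisfies $0\preceq B\preceq I$. Set
$$\Lambda=\mathbb EB(G)=\mathbb E\,\psi(G)\otimes G,$$
so that $x\mapsto\Lambda x$ is the linear term in the Hermite expansion of $\psi$. By the Poincaré inequality, $\mathbb E|\psi(G)-\mathbb E\psi(G)|^2\le{\rm tr}\,\Lambda$. We will show that when this is sharp up to a constant, the linear term carries a fixed proportion of the variance.

**Theorem 3.1** *For every $0<\eta\le1$ there is $0<\kappa\le1$, depending only on $\eta$, with the following property. If $k>0$, ${\rm tr}\,\Lambda\le k$ and $\mathbb E|\psi(G)-\mathbb E\psi(G)|^2\ge\eta k$, then ${\rm tr}\,\Lambda^2\ge\kappa k$.*

This resembles the inequalities of Kahn, Kalai and Linial [7] and of Talagrand [17], and their use in the study of chaos [4]. Those rely on hypercontractivity in a fixed basis. There is no distinguished basis here, and we use the symmetry of the higher derivatives of $\varphi$ instead.

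Fix $d\ge3$. Let $G_3,\dots,G_d$ be independent standard gaussian vectors, put $G=(d-2)^{-1/2}\sum_iG_i$, and define
$$T=T^{(d)}=\mathbb E\,B(G)\otimes G_3\otimes\dots\otimes G_d\in(\mathbb R^n)^{\otimes d}.$$
Let $\Phi(x)=\mathbb E\varphi(x+G)$, and observe that
$$\mathbb EB\Big((d-2)^{-1/2}\sum_i(G_i+x_i)\Big)=\nabla^2\Phi\Big((d-2)^{-1/2}\sum_ix_i\Big).$$
Differentiate once in each $x_i$ at $0$, letting the derivatives on the left fall on the gaussian densities. This gives
$$T^{(d)}=(d-2)^{-(d-2)/2}\,\nabla^d\Phi(0). \tag{3.1}$$
In particular, $T$ is invariant under all permutations of its $d$ indices.

For $S\in(\mathbb R^n)^{\otimes d}$ and $\emptyset\ne A\subsetneq[d]=\{1,\dots,d\}$, let $S_A$ be the *flattening* of $S$: the matrix with the same entries, whose rows are indexed by $[n]^A$ and whose columns are indexed by $[n]^{A^c}$. By symmetry, the singular values of $T_A$ depend only on $|A|$.

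**Lemma 3.2** *Assume that ${\rm tr}\,\Lambda\le k$. Then:*

1. *$\|T_A\|_{op}\le1$ for every $\emptyset\ne A\subsetneq[d]$.*
2. *$\|T_{\{1\}}\|_4^4\le{\rm tr}\,\Lambda^2$.*
3. *For every $S\in(\mathbb R^n)^{\otimes d}$,*
$$\langle T,S\rangle\le2^{d/2}k^{3/4}\max\{\|S_C\|_4:\ 1\in C,\ 2\notin C\}.$$

**Proof.** For the first claim we may assume that $1\in A$ and $2\notin A$. Take tensors $u$ and $v$ indexed by $[n]^A$ and $[n]^{A^c}$. Let $U\in\mathbb R^n$ be the contraction of $u$ with the vectors $G_i$, $i\in A\setminus\{1\}$, and let $V\in\mathbb R^n$ be the contraction of $v$ with the vectors $G_i$, $i\in A^c\setminus\{2\}$. Then $\mathbb E|U|^2=|u|^2$ and $\mathbb E|V|^2=|v|^2$, so
$$\langle T,u\otimes v\rangle=\mathbb E\langle B(G)U,V\rangle\le|u||v|.$$

If $A=\{1\}$ then $U=u$. Since $B^2\preceq B$, the bound improves to $\langle\Lambda u,u\rangle^{1/2}|v|$. Hence $T_{\{1\}}T_{\{1\}}^*\preceq\Lambda$, which gives the second claim.

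For the third claim, let $W$ be the $n\times n$ matrix obtained by contracting $S$ with $G_3,\dots,G_d$. By Hölder's inequality for Schatten norms,
$$\langle T,S\rangle=\mathbb E\langle B(G),W\rangle\le\big(\mathbb E\,{\rm tr}\,B(G)^{4/3}\big)^{3/4}\big(\mathbb E\|W\|_4^4\big)^{1/4}\le k^{3/4}\big(\mathbb E\|W\|_4^4\big)^{1/4}.$$
We estimate the last factor by iterating the noncommutative Khintchine inequality, as in [6]. For rectangular matrices $M_i$ and independent standard gaussians $g_i$,
$$\mathbb E\Big\|\sum_ig_iM_i\Big\|_4^4=\Big|\sum_iM_iM_i^*\Big|^2+\Big|\sum_iM_i^*M_i\Big|^2+\sum_{i,j}{\rm tr}\,(M_iM_j^*)^2.$$
The third term is at most $\sum_{i,j}|M_iM_j^*|^2$, which equals the second. The first two terms are the fourth powers of the $\|\cdot\|_4$ norms of the block row and the block column formed by the $M_i$.

Thus, at the cost of a factor 2, integrating out one gaussian vector gives a sum of two terms, in which its index has been moved to the rows or to the columns. After $d-2$ steps,
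$$\mathbb E\|W\|_4^4\le2^{d-2}\sum_{C:\,1\in C,\,2\notin C}\|S_C\|_4^4\le4^{d}\max_{C:\,1\in C,\,2\notin C}\|S_C\|_4^4.\qquad\blacksquare$$

The next lemma provides the test tensors to which part 3 will be applied.

**Lemma 3.3** *Let $\{1,2\}\subset A\subsetneq[d]$ and define $S$ by $S_A=T_AT_A^*T_A$. If $C$ contains exactly one of $1$ and $2$, then*
$$\|S_C\|_4\le\max\{\|T_{A\cap C}\|_4,\|T_{A\setminus C}\|_4\}.$$

**Proof.** The statement is unchanged when $C$ is replaced by $C^c$. Since $A^c\neq\emptyset$, we may therefore assume that $A^c\setminus C\ne\emptyset$.

Split a multi-index as $(a,b,c,e)$, according to the sets $A\cap C$, $A\setminus C$, $A^c\cap C$ and $A^c\setminus C$. Only the third set may be empty. Then
$$S(a,b,c,e)=\sum_{x\in[n]^{A^c}}\ \sum_{y\in[n]^A}T(a,b,x)\,T(y,x)\,T(y,c,e).$$
Define successively
$$\begin{aligned}
Q_0(b,x,b',x')&=\sum_aT(a,b,x)\,T(a,b',x'),\\
Q_1(b,y,b',y')&=\sum_{x,x'}T(y,x)\,T(y',x')\,Q_0(b,x,b',x'),\\
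Q_2(b,c,e,b',y')&=\sum_yT(y,c,e)\,Q_1(b,y,b',y'),\\
Q_3(b,e,b',e')&=\sum_{y',c}T(y',c,e')\,Q_2(b,c,e,b',y').
\end{aligned}$$
The three transitions apply $T_A\otimes T_A$, $T_A^*$ and $T_{A^c\setminus C}$, respectively, to some of the indices, and the identity to the others. By Lemma 3.2(1), $|Q_3|\le|Q_0|$. Finally, $Q_3=S_C^*S_C$ and $Q_0=T_{A\cap C}^*T_{A\cap C}$. $\blacksquare$

**Proof of Theorem 3.1.** Put $\omega={\rm tr}\,\Lambda^2/k\le1$. For a fixed $d\ge3$, set
$$w_j=\|T_{[j]}\|_4^4/k\quad(1\le j<d),\qquad w_d=|T|^2/k.$$
By Lemma 3.2(2), $w_1\le\omega$. We claim that
$$w_j\le2^{d/2}\max_{i<j}w_i^{1/4}\qquad\text{for }2\le j\le d. \tag{3.2}$$

For $j=d$, this is Lemma 3.2(3) with $S=T$. For $j<d$, take $A=[j]$ and the tensor $S$ of Lemma 3.3, so that $\langle T,S\rangle=kw_j$. If $1\in C$ and $2\notin C$, then both $A\cap C$ and $A\setminus C$ have cardinality between $1$ and $j-1$. Hence Lemma 3.2(3) and Lemma 3.3 give (3.2).

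By induction, $w_j\le2^d\omega^{4^{1-j}}$. In particular,
$$|T^{(d)}|^2\le2^d\omega^{4^{1-d}}k. \tag{3.3}$$

Let $a_j=|\nabla^{j+1}\Phi(0)|^2/j!$, which is the squared $L_2$ norm of the Hermite component of $\psi$ of degree $j$. Then
$$\sum_{j\ge1}a_j\ge\eta k\qquad\text{and}\qquad\sum_{j\ge1}ja_j=\mathbb E|B(G)|^2\le k.$$
We have $a_1=\omega k$, and (3.1) gives $a_j\le e^j|T^{(j+1)}|^2$ for $j\ge2$. Take $J=\lceil2/\eta\rceil$. The degrees above $J$ contribute at most $\eta k/2$, so by (3.3),
$$\frac\eta2\le\sum_{j=1}^J2(2e)^j\omega^{4^{-j}}\le12^J\omega^{4^{-J}}.$$
The theorem follows with $\kappa=(12^{-J}\eta/2)^{4^J}$. $\blacksquare$

We make no claim that this dependence on $\eta$ is optimal.

## 4 The geometry of a regular scale

**Proof of Theorem A.** By homogeneity we may assume that $\rho=1$, so $H(1)=\sqrt k$, where $k=k(1)$. Put $\nu=(1-\beta)/4$. Choose a finite subset of $F_1$ whose symmetric convex hull $K$ satisfies
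$$\mathbb E\sup_{f\in K}G_f\ge(1-\nu)\sqrt k.$$
Identify the span of $K$ isometrically with $\mathbb R^n$, so that $K\subset B_2^n$.

*Step 1: the nearest point map has a large linear part.* Let $\lambda=2\nu\sqrt k$ and let $t(x)$ be the maximizer in $K$ of $\langle x,t\rangle-\lambda|t|^2/2$. Then $\psi=\lambda t$ is the nearest point map onto $\lambda K$. It is odd and 1-Lipschitz, and it is the gradient of the convex function $\max_{v\in\lambda K}(\langle x,v\rangle-|v|^2/2)$. In the notation of Section 3,
$${\rm tr}\,\Lambda=\mathbb E\langle\psi(G),G\rangle\le\lambda\sqrt k\le k.$$

Let $Z=\max_{v\in K}\langle G,v\rangle$. The definition of $t$ gives $\langle G,t(G)\rangle\ge Z-\lambda/2$, and so
$$\mathbb E\langle G,t(G)\rangle\ge(1-2\nu)\sqrt k=(\beta+2\nu)\sqrt k.$$
By the Poincaré inequality, ${\rm Var}\,Z\le\max_{v\in K}|v|^2\le(\pi/2)(\mathbb EZ)^2$. Thus $\mathbb EZ^2\le4k$. Splitting according to whether $|t(G)|\le\alpha$ and using regularity,
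$$\mathbb E\langle G,t(G)\rangle\le\beta\sqrt k+2\sqrt k\,\Pr(|t(G)|>\alpha)^{1/2}.$$
Hence $\Pr(|t(G)|>\alpha)\ge\nu^2$, and $\mathbb E|\psi(G)|^2\ge4\alpha^2\nu^4k$.

Theorem 3.1 now gives ${\rm tr}\,\Lambda^2\ge\kappa k$, where $\kappa=\kappa(\alpha,\beta)$. Let $V$ be the span of the eigenvectors of $\Lambda$ whose eigenvalues are at least $\kappa/2$. The other eigenvalues contribute at most $\kappa k/2$ to ${\rm tr}\,\Lambda^2$, and $\Lambda\preceq I$. Therefore
$$m_0:=\dim V\ge\kappa k/2.$$

*Step 2: suppressing the nonlinear part.* We use Ornstein–Uhlenbeck averaging, a standard device in the theory of K-convexity [16]. Fix $0<\tau\le1$. Let $M$ equal $(\tau\kappa/2)\Lambda^{-1}$ on $V$ and $0$ on $V^\perp$, so that $0\preceq M\preceq\tau I$. By convexity,
$$u(y):=\mathbb E\,t\big(My+(I-M^2)^{1/2}G\big)\in K\qquad\text{for every }y\in\mathbb R^n.$$

In an eigenbasis of $M$, this averaging multiplies each product Hermite polynomial of degree $j$ by a number in $[0,\tau^j]$. The constant term of $t$ vanishes, its linear term is $\Lambda y/\lambda$, and $|t|\le1$. Therefore the linear term of $u$ is $\sigma P_Vy$, where $\sigma=\tau\kappa/(2\lambda)$ and $P_V$ is the orthogonal projection onto $V$. The remaining terms have total $L_2$ norm at most $\tau^2$.

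Put $b=(\kappa/2)^{3/2}$ and let $G_V$ be a standard gaussian vector in $V$. We have shown that
$$\mathbb E\,{\rm dist}(\sigma G_V,K)\le\tau^2\qquad\text{and}\qquad\sigma\sqrt{m_0}\ge b\tau. \tag{4.1}$$

*Step 3: from typical points to an entire ball.* Let $\|\cdot\|$ be the norm whose unit ball is $K+\tau^2B_2^n$. Then $\|x\|\le|x|/\tau^2$ and $\|x\|\le1+{\rm dist}(x,K)/\tau^2$. By (4.1),
$$\mathbb E\|G_V\|\le\frac2\sigma\le\frac{2\sqrt{m_0}}{b\tau}.$$

Set $m=\lfloor\tau^2m_0/100\rfloor$ and assume first that $m\ge1$. Let $\Gamma:\mathbb R^m\to V$ be a standard gaussian operator. The Chevet–Gordon inequalities and gaussian concentration (see [5]) give
$$\mathbb E\max_{|z|=1}\|\Gamma z\|\le\mathbb E\|G_V\|+\frac{\sqrt m}{\tau^2}\le\frac{3\sqrt{m_0}}{b\tau}$$
and, for every $v>0$,
$$\Pr\Big(\min_{|z|=1}|\Gamma z|\le\sqrt{m_0}-\sqrt m-v\Big)\le e^{-v^2/2}.$$

Take $v=0.4\sqrt{m_0}\ge4$ and apply Markov's inequality to the first estimate. There is then a realization of $\Gamma$ whose range $E$ has dimension $m$ and satisfies $\|x\|\le12|x|/(b\tau)$ for every $x\in E$. In other words,
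$$r(B_2^n\cap E)\subset K+\tau^2B_2^n,\qquad\text{where } r=b\tau/12.$$

Choose $\tau=b\varepsilon/12$. Then $\tau^2=\varepsilon r$, $r=(b/12)^2\varepsilon$, and $m\ge\tau^2m_0/200\ge c\varepsilon^2k$. Since $K$ is star-shaped, the inclusion $r(B_2^n\cap E)\subset K+\varepsilon rB_2^n$ persists for smaller values of $r$.

Finally, if $m=0$, then $c\varepsilon^2k\le1$ for a suitable $c\le\alpha$. By regularity, $F_1$ contains a function of norm at least $\alpha$, and we take $E$ to be its span. $\blacksquare$

### 4.1 Coordinate projections

The inclusion in Theorem A is only approximate, and the approximation is in $L_2$. To transfer it to a sample, we use it only on a net.

**Proof of Theorem B.** Put $q=\log(160L^4)$ and apply Theorem A with $\varepsilon=1/(8L\sqrt q)$. If $m=\dim E$, then $m\ge ck$ and $r\sqrt m\ge cH(\rho)$, where $c=c(L,\alpha,\beta)$. Let $e_1,\dots,e_m$ be an orthonormal basis of $E$ and set $\Theta=(e_1,\dots,e_m):\Omega\to\mathbb R^m$.

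Let $\mathcal N$ be a $1/2$-net of $S^{m-1}$ with $|\mathcal N|\le5^m$. For every $y\in\mathcal N$ there are $f_y\in F_\rho$ and $h_y\in D\cap{\rm span}(F)$ such that
$$f_y=r\big(\langle y,\Theta\rangle+\varepsilon h_y\big).$$
We choose the version of $h_y$ for which this identity holds everywhere.

Since $\max_{y\in\mathcal N}\langle y,v\rangle\ge|v|/2$ for all $v\in\mathbb R^m$, every $z\in\mathbb R^N$ satisfies
$$\max_{y\in\mathcal N}\sum_iz_if_y(X_i)\ge r\Big(\frac12\Big|\sum_iz_i\Theta(X_i)\Big|-\varepsilon|z|\max_{y\in\mathcal N}\Big(\sum_ih_y^2(X_i)\Big)^{1/2}\Big). \tag{4.2}$$
Also, $\mathbb E\exp(L^{-2}\sum_ih_y^2(X_i))\le2^N$. Hence, for $N\le m$,
$$\Pr\Big(\varepsilon\max_{y\in\mathcal N}\Big(\sum_ih_y^2(X_i)\Big)^{1/2}>\frac{\sqrt m}8\Big)\le10^me^{-qm}=(16L^4)^{-m}. \tag{4.3}$$

We have $\mathbb E|\Theta|^2=m$ and $\mathbb E|\Theta|^4\le2L^4m^2$. By the Paley–Zygmund inequality, $\mu(|\Theta|^2\ge m/2)\ge1/(8L^4)$. Define
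$$\Omega_0=\Big\{|\Theta|^2\ge m/2\ \text{ and }\ \varepsilon\max_{y\in\mathcal N}|h_y|\le\sqrt m/8\Big\}.$$
By (4.3) with $N=1$, $\mu(\Omega_0)\ge1/(16L^4)$. By (4.2), $\max_yf_y\ge r\sqrt m/8$ on $\Omega_0$. This proves part 1.

For part 2, let $\Delta$ be the Gram matrix of $\Theta(X_1),\dots,\Theta(X_N)$ with its diagonal replaced by zeros. We claim that if $N\le c(L)m$, then
$$\Pr(\|\Delta\|_{op}>m/4)\le2\exp(-c(L)m). \tag{4.4}$$
The argument is a standard decoupling; see [19]. Multiplying the vectors by independent signs does not change $\|\Delta\|_{op}$, so in proving (4.4) we use the vectors $\epsilon_i\Theta(X_i)$.

Fix $z\in S^{N-1}$ and put $Z_J=\sum_{i\in J}z_i\epsilon_i\Theta(X_i)$. Then $\langle\Delta z,z\rangle$ is the average of $4\langle Z_J,Z_{J^c}\rangle$ over all $J\subset[N]$. The vectors $Z_J$ and $Z_{J^c}$ are independent, and each satisfies $\mathbb Ee^{\langle v,Z\rangle}\le e^{a^2|v|^2/2}$ with $a=CL$. Replacing them in turn by gaussian vectors, we obtain that for $u^2a^4\le1/2$,
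$$\mathbb Ee^{u\langle Z_J,Z_{J^c}\rangle}\le(1-u^2a^4)^{-m/2}\le e^{u^2a^4m}.$$
By the inequalities of Jensen and Markov, $\Pr(|\langle\Delta z,z\rangle|>m/8)\le2\exp(-cm/L^4)$. A union bound over a $1/4$-net of $S^{N-1}$ of cardinality at most $9^N$ gives (4.4).

Outside the events in (4.3) and (4.4), every $z$ supported on $I$ satisfies $|\sum_iz_i\Theta(X_i)|^2\ge m|z|^2/4$. By (4.2),
$$\max_{y\in\mathcal N}\sum_{i\in I}z_if_y(X_i)\ge\frac{r\sqrt m}8|z|.$$
By separation, the convex hull of the vectors $(f_y(X_i))_{i\in I}$ contains $(r\sqrt m/8)B_2^I$. This is the left inclusion in (1.3). The right inclusion is Theorem 2.1(2) with $u=\sqrt k$.

For the final assertion, apply part 2 to the first $\lfloor c_2k\rfloor$ sample points and use a binomial estimate for $|I|$. If $c_2k<1$, the asserted probability bound is trivial once $c_4$ is small enough. $\blacksquare$

### 4.2 Examples

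In the following examples, a set $K\subset\mathbb R^n$ is identified with the class $\{\langle t,\cdot\rangle:t\in K\}$. All the measures are isotropic and subgaussian with an absolute constant.

**Example 4.1 (a skeleton does not suffice).** Let $F=B_1^n$ and let $\mu$ be uniform on $\{-1,1\}^n$. As noted in Section 4.1 of [10], this class has a skeleton at every level, with absolute constants, and $H(\rho)\sim\sqrt{\log(en\rho^2)}$ for $n^{-1/2}\le\rho\le1$. However, $P_IF\subset B_\infty^I$ for every sample and every $I$. Thus both parts of Theorem B fail as $n\rho^2\to\infty$.

**Example 4.2 (the drop must be by a constant factor).** Fix $\alpha<\beta<1$ and an integer $m$. Let $w$ be the expected norm of a standard gaussian vector in $\mathbb R^m$, and put $h=w(\beta-\alpha)/(2(1-\beta))$. Let
$$F=B_2^m\times\tau B_1^n,\qquad\text{where}\quad\tau\,\mathbb E\max_{j\le n}|g_j|=h,$$
and let $\mu$ be uniform on $\{-1,1\}^{m+n}$.

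As $n\to\infty$, we have $\tau\to0$, and hence $H(u)\to uw+h$ for every $0<u\le1$. Since $\alpha w+h<\beta(w+h)$, the class is $(\alpha,\beta)$-regular at $1$ when $n$ is large. On the other hand, for large $n$ and every $\omega$,
$$\sup_{f\in F}f(\omega)=\sqrt m+\tau\le C\,\frac{1-\beta}{1-\alpha}\,H(1).$$
So the constant $c_1$ in Theorem B cannot exceed $C(1-\beta)/(1-\alpha)$.

**Example 4.3 (the subset $I$ is needed).** Let $F=B_2^n$, which is $(1/2,1/2)$-regular at $1$. Let $X=0$ with probability $1/2$, and $X=\sqrt2G$ otherwise. Every function in $F$ vanishes at about half of the sample points.

## 5 Upper bounds on ERM

Put $x=\log(1/\delta)$, $s=s(N,\delta)$ and $k=k(s)$. By (1.4),
$$s^2=xk/N^2. \tag{5.1}$$

**Proof of Theorem C, part 2.** Let $Y=f_0(X)+\xi$ be admissible. Put $\sigma^2=\mathbb E\xi^2=\min_FR$ and $\Xi^2=\sum_i\xi_i^2$.

Take $\lambda=\theta/4$. If $\xi^2\le2\log N$ then $e^{\lambda\xi^2}\le1+\lambda\xi^2N^{2\lambda}$. Otherwise, $e^{\lambda\xi^2}\le e^{\xi^2}/N$. Thus
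$$\mathbb Ee^{\lambda\xi^2}\le1+\lambda\sigma^2N^{2\lambda}+2/N.$$
By Markov's inequality, with probability at least $1-e^{-2x}$,
$$\Xi^2\le N^{1+\theta/2}\sigma^2+8(x+1)/\theta. \tag{5.2}$$

Next, condition on $(|\xi_i|)$ and apply Theorem 2.1(1). Since $x\le k$, with probability at least $1-2e^{-2x}$,
$$\sup_{f\in F_s}\sum_i\xi_if(X_i)\le CL\,\Xi\, s\sqrt k. \tag{5.3}$$
Recall that $3\log N\le x\le k\le N^{1-\theta}$. For $N\ge N_0$, the estimates (5.2) and (5.3) and the conclusion of Theorem 2.1(3) at $\rho=s$ therefore hold together with probability at least $1-\delta$.

On that event, let $h=(\hat f-f_0)/2\in F$. The definition of $\hat f$ gives $\sum_ih^2(X_i)\le\sum_i\xi_ih(X_i)$. If $\|h\|_{L_2}\ge s$, we may apply (5.3) to $sh/\|h\|_{L_2}$, and obtain
$$\frac N2\|h\|_{L_2}^2\le CL\,\Xi\sqrt k\,\|h\|_{L_2}.$$
Hence, whether or not $\|h\|_{L_2}\ge s$, (5.1) and (5.2) yield
$$R(\hat f)-\sigma^2=4\|h\|_{L_2}^2\le CL^2\big(N^{-\theta/2}\sigma^2+s^2/\theta\big).$$
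For $N\ge N_0$, the coefficient of $\sigma^2$ on the right is at most $1$. $\blacksquare$

## 6 Lower bounds

We will use a sample that contains exactly one nonzero label. The cube in (1.2) only produces functions in $F_s$ whose value at a given sample point is of the order of $s$. Theorem B produces a value of the order of $s\sqrt k$, which is what is needed to match Section 5. To locate the minimizer, we compare the minimum of the empirical risk with its infimum on a small ball, as in [3].

**Proof of Theorem C, part 1.** Keep the notation of Section 5. Let $Y$ be independent of $X$, equal to $\pm\sqrt x$ with probability $\delta/2$ each, and equal to $0$ otherwise. Then $\mathbb Ee^{Y^2}\le2$, so $Y$ is admissible with $f_0=0$.

For this target, $R(f)=x\delta+\|f\|_{L_2}^2$. By (2.1), (5.1) and the assumption that $\delta\le N^{-3}$,
$$\min_FR=x\delta\le2s^2/N. \tag{6.1}$$

Exactly one label is nonzero with probability $N\delta(1-\delta)^{N-1}\ge N\delta/e$. Condition on such a choice of labels. By symmetry we may assume that $Y_1=\sqrt x$, and then $\hat f$ minimizes
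$$Q(f)=\sum_{i=1}^Nf^2(X_i)-2\sqrt x\,f(X_1).$$

Put $p=1/(16L^4)$. By Theorem B, with probability at least $p$ there is $f_1\in F_s$ with $f_1(X_1)\ge c_1H(s)$. Now use Theorem 2.1, (2.1) and the assumption $k\le N$. There is $C_1=C_1(L,\alpha,\beta)\ge c_1$ such that, for any fixed integer $j\ge1$, each of the estimates
$$\sup_{f\in F_s}\sum_if^2(X_i)\le C_1Ns^2\qquad\text{and}\qquad\sup_{f\in F_{\alpha^js}}f(X_1)\le C_1H(\alpha^js)$$
fails with probability at most $p/4$. Choose $j=j(L,\alpha,\beta)$ so that $2C_1\beta^j<c_1^2/C_1$.

The three events occur together with probability at least $p/2$. On their intersection, since $\sqrt xH(s)=Ns^2$,
$$Q\Big(\frac{c_1}{C_1}f_1\Big)\le-\frac{c_1^2}{C_1}Ns^2.$$
On the other hand, regularity gives $H(\alpha^js)\le\beta^jH(s)$. Thus every $f\in F_{\alpha^js}$ satisfies
$$Q(f)\ge-2C_1\beta^jNs^2>-\frac{c_1^2}{C_1}Ns^2.$$
No empirical minimizer belongs to $F_{\alpha^js}$, and so $R(\hat f)>\alpha^{2j}s^2$.

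Removing the conditioning, this happens with probability at least $pN\delta/(2e)$, which exceeds $\delta$ when $N\ge N_0$. By (6.1),
$$\phi_A(N,\delta)\ge\Big(\alpha^{2j}-\frac{2A}N\Big)s^2.$$
The claim follows with $c=\alpha^{2j}/4$. $\blacksquare$
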